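# RANK-REVEALING QR FACTORIZATIONS AND THE SCARCITY OF WELL-CONDITIONED SUBMATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Pan proved that rank-revealing QR factorizations exist by finding, in every $n\times r$ matrix with orthonormal columns, one $r\times r$ submatrix whose smallest singular value is at least of order $1/\sqrt{r(n-r)}$. We ask how many submatrices can do better. For every such matrix and $0<t\le\min(r,n-r)$, we prove that at most a fraction $2e^{-t/8}$ of them have smallest singular value at least $t/\sqrt{r(n-r)}$. For large $t$, the exponent is optimal up to a constant when $t$ is comparable to $\min(r,n-r)$, and up to the square root of a logarithm otherwise. We obtain a similar bound for the other singular values and, when $n\ge2r$, a Frobenius norm version that needs no orthonormality.

## 0. INTRODUCTION

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$. Fix $0<r<n$, and put $q=n-r$ and $p=\min(r,q)$. Each permutation $\Pi$ gives a QR factorization

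$$A\Pi=Q\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix},\qquad R_{11}\in\mathbb R^{r\times r}.$$

Let $S$ index the $r$ columns that $\Pi$ places first. Let $W\in\mathbb R^{n\times r}$ hold the leading $r$ right singular vectors of $A$, let $W_S$ consist of its rows in $S$, and put $\rho_S=\sigma_{\min}(W_S)$. Building on Golub, Klema, and Stewart [3], Hong and Pan [7] showed that

$$\sigma_{\min}(R_{11})\ge\rho_S\,\sigma_r,\qquad \|R_{22}\|_2\le\sigma_{r+1}/\rho_S. \tag{0.1}$$

They collected the $\binom nr$ numbers $\rho_S$ in a vector $\boldsymbol\sigma(W)$ and proved that its largest entry is at least $(rq+p)^{-1/2}$. They also plotted the whole vector for two examples.

Later work on rank-revealing factorizations has concentrated on finding one large entry. Efficient algorithms attain the order $(rq)^{-1/2}$ [2, 6]. Goreinov, Tyrtyshnikov, and Zamarashkin [4] conjectured that some entry is at least $n^{-1/2}$, which is now proved for $r=2$ [14].

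This paper concerns the rest of the vector. Is there a $W$ for which a substantial fraction of the entries are much larger than $(rq)^{-1/2}$? We show that there is none. For every $W$ with orthonormal columns,

$$\#\Big\{S:\rho_S\ge\frac t{\sqrt{rq}}\Big\}\le2e^{-t/8}\binom nr,\qquad 0<t\le p. \tag{0.2}$$

Thus the order that Hong and Pan guarantee for the best subset of the least favorable matrix is also the order of a typical subset of the most favorable one. For each $t\le p$ we construct a $W$ for which the fraction is at least $\exp(-6t\sqrt{\log(2ep/t)})$.

For arbitrary $W$, the only earlier count we know follows from the Cauchy–Binet formula (Lemma 1.3), and it says nothing until $t$ is comparable to $p$. Closest in spirit is the work of Huang, Rudelson, and Tikhomirov [8]. They show that, for sparse matrices satisfying a structural condition, most column subsets of proportional size have smallest singular value $o(1)$.

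Analogues of (0.2) are known for random matrices with independent, identically distributed entries. Rudelson and Vershynin [13] proved the first. For subgaussian entries, Nguyen and Vu [11] obtained an exponential tail, Wei [16] treated intermediate singular values under an additional anticoncentration hypothesis, and a Gaussian tail for the condition number appears in [9]. Tatarko [15] obtained a polynomial tail from two moments. For arbitrary identically distributed independent rows, Gregoratti and Maran [5] studied the law of the smallest singular value near zero in fixed dimension.

As in [11, 13], we use null vectors of matrices with a few rows added or removed. A fixed matrix offers no independence between entries, however, so we compare two nearby subsets and show that they are rarely both good. As a by-product, exponential bounds of the type in [11, 16] extend, for $t\le r$, to independent copies of any isotropic row.

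Section 1 contains notation and lemmas. The upper bounds are proved in §2, and the examples of §3 give the lower bounds. Section 4 combines them and describes the remaining gap.

## 1. PRELIMINARIES

### 1.1. Notation and basic concepts

All matrices are real and all logarithms are natural. We use the following notation.

- $\mathscr O_{n,r}$ is the set of $n\times r$ matrices with orthonormal columns.
- $M_I$ is the submatrix formed by the rows of $M$ in $I$, and $E_I$ is the corresponding submatrix of the $n\times n$ identity.
- $\sigma_i(B)$ is the $i$th largest singular value of $B$.
- $\mu_k(B)$ is the sum of the squared $k\times k$ minors of $B$, with $\mu_0=1$. It is the $k$th elementary symmetric function of the $\sigma_i(B)^2$.
- $S$ and $T$ are $r$-subsets of $\{1,\dots,n\}$. Unless another law is specified, $\mathbb P$ and $\mathbb E$ refer to a uniformly chosen $S$.

Every $S$ arises from equally many permutations, so a fraction of the subsets is also a fraction of the permutations.

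**Definition 1.1.** For $0<t\le\sqrt{rq}$, let

$$\varphi(n,r,t)=\max_{W\in\mathscr O_{n,r}}\mathbb P\big(\sigma_{\min}(W_S)\ge t/\sqrt{rq}\big).$$

*Remark 1.* If $[W,W']$ is orthogonal, the C-S decomposition gives $\sigma_{\min}(W_S)=\sigma_{\min}(W'_{S^c})$; see [7, (1.10)]. Hence $\varphi(n,r,t)=\varphi(n,q,t)$.

*Remark 2.* Call $M\in\mathbb R^{n\times r}$ *generic* if every $M_S$ is nonsingular. Generic matrices are dense. They are also dense in $\mathscr O_{n,r}$, since $M\mapsto M(M^{\mathrm T}M)^{-1/2}$ preserves genericity. In Theorems 2.1 and 2.4, a subset counted at level $t$ is still counted at any fixed level $t'<t$ after a small enough perturbation. It therefore suffices to prove those bounds for generic matrices.

### 1.2. Preliminary results

We begin with a converse to (0.1).

**Lemma 1.2.** *In the notation of §0, $\sigma_{\min}(R_{11})\le\rho_S\sigma_1+\sigma_{r+1}$. If $\sigma_n>0$, then also $\|R_{22}\|_2^{-1}\le\rho_S/\sigma_n+1/\sigma_r$.*

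*Proof.* We have $A^{\mathrm T}A\preceq\sigma_1^2WW^{\mathrm T}+\sigma_{r+1}^2I_n$. Compare the least eigenvalues of the principal submatrices on $S$ to get the first inequality.

Similarly, $(A^{\mathrm T}A)^{-1}\preceq\sigma_n^{-2}W'W'^{\mathrm T}+\sigma_r^{-2}I_n$. Up to ordering, the principal submatrix of the left side on $S^c$ is $R_{22}^{-1}R_{22}^{-\mathrm T}$. Remark 1 now gives the second inequality. □

**Lemma 1.3.** $\varphi(n,r,t)\le(p/t)^{2p}$.

*Proof.* At most $p$ singular values of $W_S$ differ from 1, so $(\det W_S)^2\ge\rho_S^{2p}$. By the Cauchy–Binet formula, $\sum_S(\det W_S)^2=1$. Hence at most $(rq/t^2)^p$ subsets are counted. Finally, $rq\le pn$ and $\binom nr\ge(n/p)^p$. □

The next lemma is a low-rank update formula for inverses, written in orthonormal bases.

**Lemma 1.4.** *Let $M\in\mathbb R^{n\times r}$ be generic, let $I=T\setminus S$, and suppose $h=|I|\ge1$. Let the columns of $N\in\mathscr O_{r,h}$ span $\ker M_{S\cap T}$. Let those of $Z\in\mathscr O_{n,h}$ span the vectors in $\ker M^{\mathrm T}$ supported on $S\cup T$. Then $B=Z_I^{\mathrm T}M_IN$ is nonsingular, and*

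$$M_T^{-1}E_T-M_S^{-1}E_S=NB^{-1}Z^{\mathrm T}. \tag{1.1}$$

*Proof.* Both null spaces have dimension $h$ by genericity. Let $H$ be the left side of (1.1). Then $M_{S\cap T}H=0$, $HM=0$, and the columns of $H$ outside $S\cup T$ vanish. So $H=N\Gamma Z^{\mathrm T}$ for some $h\times h$ matrix $\Gamma$.

Since $I\subset T$ and $I\cap S=\emptyset$, the matrix $M_IHE_I^{\mathrm T}=(M_IN)\Gamma Z_I^{\mathrm T}$ is the identity. Therefore $\Gamma=B^{-1}$. □

Here $N$ depends only on $S\cap T$, and $Z$ only on $S\cup T$. This allows us to average the two factors of $B$ separately.

For $0\le d\le r$, define a *$d$-pair* as follows. Choose a uniform $(r-d)$-subset $C$, and then choose $S$ and $T$ independently and uniformly among the $r$-subsets containing $C$. This is one step of the usual down-up walk on subsets. When $h=0$, empty determinants equal 1.

**Lemma 1.5.** *A $d$-pair satisfies, for every real function $f$ and every $y>0$,*

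$$\mathbb E f(S)f(T)\ge(\mathbb Ef(S))^2,\qquad \mathbb E\,[h!\,y^h]\le d!\,(y+1/q)^d. \tag{1.2}$$

*If $M$ is generic and $0\le k\le h$, then*

$$\mathbb E[\mu_k(Z_I)\mid h]\le\frac{k!}{r^k}\binom hk^2. \tag{1.3}$$

*If in addition $M\in\mathscr O_{n,r}$, then*

$$\mathbb E[\mu_k(M_IN)\mid h]\le\frac{k!}{q^k}\binom hk^2. \tag{1.4}$$

*Proof.* The first inequality follows from $\mathbb Ef(S)f(T)=\mathbb E(\mathbb E[f(S)\mid C]^2)$. The value $h$ has probability $\binom dh\binom qh/\binom{q+d}d$. The second inequality follows from the binomial theorem, since $h!\binom qh\le q^h$ and $\binom{q+d}d\ge q^d/d!$.

The law of the pair is invariant under permutations of the indices. Given $S\cup T$, the set $I$ is therefore a uniform $h$-subset of these $r+h$ indices. It contains a specified $k$-subset with probability $\binom hk/\binom{r+h}k$. Since $\mu_k(Z)=\binom hk$ and $\binom{r+h}k\ge r^k/k!$, we obtain (1.3).

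For (1.4), condition on $S\cap T$ instead. The matrix $MN$ has orthonormal columns supported on the other $q+h$ indices, and the same calculation applies. □

The last lemma is needed only for the Frobenius norm theorem. It is proved in the Appendix.

**Lemma 1.6.** *Let $n\ge2r$, and let $M\in\mathbb R^{n\times r}$ be generic with rows $\mathbf a_i$. Let $\mathscr F$ be a family of $e^{-K}\binom nr$ subsets of size $r$, and let $(x_1,\dots,x_r)$ be a uniform ordering of a uniform member of $\mathscr F$. For $1\le d<r$,*

$$\mathbb E\log\frac{\operatorname{dist}\big(\mathbf a_{x_r},\operatorname{span}(\mathbf a_{x_1},\dots,\mathbf a_{x_{r-d}})\big)^2}{\|\mathbf a_{x_r}\|_2^2}\le\log\frac{2(d+1)}r+\frac Kd+2\sqrt{\frac Kd}. \tag{1.5}$$

## 2. COUNTING THEOREMS FOR RANK-REVEALING QR FACTORIZATIONS

**Theorem 2.1.** *For every $W\in\mathscr O_{n,r}$ and $0<t\le p$,*

$$\mathbb P\big(\sigma_{\min}(W_S)\ge t/\sqrt{rq}\big)\le2e^{-t/8}. \tag{2.1}$$

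*Moreover, for every integer $0\le\ell<r$,*

$$\mathbb P\big(\sigma_{r-\ell}(W_S)\ge t/\sqrt{rq}\big)\le2e^{4\ell-t/16}. \tag{2.2}$$

*Proof.* Assume that $W$ is generic. Put $s=t/\sqrt{rq}$, and let $\nu(S)$ be the number of singular values of $W_S$ below $s$. Fix $0<\theta\le1$, and take a $d$-pair with $d=\lfloor t/3\rfloor$.

Apply Lemma 1.4 with $M=W$. The matrix $W_S^{-1}E_S$ has $\nu(S)$ singular values above $1/s$. By Weyl's inequality, the left side of (1.1) has at most $\nu(S)+\nu(T)$ singular values above $2/s$. Thus $B$ has at least

$$k=\max\{0,\,h-\nu(S)-\nu(T)\}$$

singular values that are at least $s/2$. For this $k$,

$$(s/2)^k\le\prod_{i\le k}\sigma_i(B)\le\prod_{i\le k}\sigma_i(Z_I)\,\sigma_i(W_IN)\le\sqrt{\mu_k(Z_I)\,\mu_k(W_IN)}.$$

Since $h-k\le\nu(S)+\nu(T)$, every pair satisfies

$$\theta^{\nu(S)+\nu(T)}\le\sum_{k=0}^h\theta^{h-k}(2/s)^k\sqrt{\mu_k(Z_I)\,\mu_k(W_IN)}.$$

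This also holds when $h=0$. Apply the Cauchy–Schwarz inequality with (1.3) and (1.4), and then substitute $j=h-k$:

$$\begin{aligned}
\mathbb E[\theta^{\nu(S)+\nu(T)}\mid h]
&\le\sum_{k=0}^h\theta^{h-k}(2/t)^k\,k!\binom hk^2\\
&=h!\,(2/t)^h\sum_{j=0}^h\binom hj\frac{(\theta t/2)^j}{j!}\\
&\le h!\,(2/t)^h\exp\sqrt{2d\theta t}.
\end{aligned}$$

The last step uses $\binom hj\le d^j/j!$ and $\sum_jy^j/(j!)^2\le e^{2\sqrt y}$. Both parts of (1.2), together with $t\le q$, now give

$$(\mathbb E\,\theta^{\nu(S)})^2\le d!\,(3/t)^d\exp\sqrt{2d\theta t}.$$

The largest of the numbers $(t/3)^j/j!$ occurs at $j=d$. Hence

$$e^{t/4}=\sum_{j\ge0}\Big(\frac34\Big)^j\frac{(t/3)^j}{j!}\le4\,\frac{(t/3)^d}{d!}.$$

Combining the last two displays and using $d\le t/3$, we find

$$\mathbb E\,\theta^{\nu(S)}\le2\exp\big(-t/8+t\sqrt{\theta/6}\big).$$

Letting $\theta\to0$ proves (2.1). For (2.2), take $\theta=e^{-4}$, so that $\sqrt{\theta/6}<1/16$, and use $\mathbb P(\nu\le\ell)\le\theta^{-\ell}\,\mathbb E\theta^\nu$. □

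Lemma 1.2 turns this into a statement about QR factorizations.

**Corollary 2.2.** *Let $A\in\mathbb R^{m\times n}$ and $0<t\le p$. For all but a fraction $2e^{-t/8}$ of the permutations,*

$$\sigma_{\min}(R_{11})\le\frac{t\,\sigma_1}{\sqrt{rq}}+\sigma_{r+1}
\qquad\text{and, if }\sigma_n>0,\qquad
\frac1{\|R_{22}\|_2}\le\frac t{\sqrt{rq}\,\sigma_n}+\frac1{\sigma_r}.$$

Suppose, for instance, that the singular values form two separated clusters:

$$\sigma_1\le c\sigma_r,\qquad \sigma_{r+1}\le c\sigma_n,\qquad \sigma_r\ge\sqrt{rq}\,\sigma_{r+1}>0.$$

Outside the exceptional fraction, both $\sigma_r/\sigma_{\min}(R_{11})$ and $\|R_{22}\|_2/\sigma_{r+1}$ are then at least $\sqrt{rq}/(ct+1)$, whatever the singular vectors are.

Letting $n\to\infty$ gives a result on random matrices.

**Corollary 2.3.** *Let the rows of $G\in\mathbb R^{r\times r}$ be independent copies of a random vector $\boldsymbol\xi$ with $\mathbb E\boldsymbol\xi\boldsymbol\xi^{\mathrm T}=I_r$. For $0<t\le r$ and $0\le\ell<r$,*

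$$\Pr\big(\sigma_{\min}(G)\ge t/\sqrt r\big)\le2e^{-t/8},\qquad \Pr\big(\sigma_{r-\ell}(G)\ge t/\sqrt r\big)\le2e^{4\ell-t/16}.$$

*Proof.* Extend $G$ to a matrix $M$ with $n\ge2r$ independent rows of the same law, and fix $\varepsilon>0$. By the law of large numbers, the event $0\prec M^{\mathrm T}M\preceq(1+\varepsilon)^2qI_r$ has probability tending to 1 as $n\to\infty$. On this event, $W=M(M^{\mathrm T}M)^{-1/2}$ satisfies

$$\sigma_i(W_S)\ge\frac{\sigma_i(M_S)}{(1+\varepsilon)\sqrt q}.$$

Each $M_S$ has the law of $G$. Apply Theorem 2.1 at level $t/(1+\varepsilon)$ and average over $M$. Then let $n\to\infty$ and $\varepsilon\to0$. □

No Gaussian tail is possible in this generality. If $\boldsymbol\xi$ is $\sqrt r$ times a uniform coordinate vector, the level $t=r$ is reached with probability $r!/r^r\ge e^{-r}$.

The next theorem dispenses with orthonormality and measures each submatrix against its own Frobenius norm.

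**Theorem 2.4.** *Let $n\ge2r$ and $t>0$. For every $M\in\mathbb R^{n\times r}$,*

$$\mathbb P\big(M_S\text{ is nonsingular and }\|M_S\|_F\|M_S^{-1}\|_2\le r^{3/2}/t\big)\le2e^{-t/100}. \tag{2.3}$$

*Consequently, for every $A\in\mathbb R^{m\times n}$, all but a fraction $2e^{-t/100}$ of the permutations satisfy*

$$\sigma_{\min}(R_{11})\le t\,r^{-3/2}\,\|R_{11}\|_F+\sigma_{r+1}. \tag{2.4}$$

*Proof.* Assume that $M$ is generic. Let $\mathscr F$ be the family counted in (2.3). We may suppose it is nonempty, with density $e^{-K}$. Then $t\le r$, because $\|M_S\|_F\|M_S^{-1}\|_2\ge\sqrt r$. The bound is trivial for $t<25$, so let $d=\lfloor t/25\rfloor\ge1$.

Choose $T=\{x_1,\dots,x_r\}$ as in Lemma 1.6, and put $C=\{x_1,\dots,x_{r-d}\}$. Given $C$, choose $S$ independently and uniformly among the members of $\mathscr F$ containing $C$. Write $\mathbb E_{\mathscr F}$ for expectation under this law, and $\mathbb E$ for expectation under the law of a $d$-pair.

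The relative entropy of the first law of $(C,T)$ with respect to the second is $K$. Under either law, $S$ and $T$ are independent and identically distributed given $C$. By the chain rule, the relative entropy for $(C,S,T)$ is at most $2K$. Jensen's inequality, (1.3) with $k=h$, and (1.2) therefore give

$$\mathbb E_{\mathscr F}\log\big(4^h(\det Z_I)^2\big)\le2K+\log\mathbb E\big[4^h(\det Z_I)^2\big]\le2K+d\log\frac{5d}r. \tag{2.5}$$

Here we used $q\ge r$ and $d!\le d^d$.

Let $\gamma$ be the geometric mean of the row norms $\|\mathbf a_i\|_2$ over $i\in C$, and put $s=t\gamma/(2r)$. Both $\|M_S\|_F$ and $\|M_T\|_F$ are at least $\sqrt{r-d}\,\gamma\ge\sqrt r\,\gamma/2$. As $S,T\in\mathscr F$, both submatrices have smallest singular value at least $s$. Lemma 1.4 then gives $|\det B|\ge(s/2)^h$.

For $i\in T\setminus C$, let $b_i$ be the distance from $\mathbf a_i$ to the span of the rows in $C$. Then $b_i\ge\sigma_{\min}(M_T)\ge s$. For $i\in I$, the corresponding row of $M_IN$ has norm at most $b_i$, since $C\subset S\cap T$. Hadamard's inequality yields

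$$1\le4^h(\det Z_I)^2\prod_{i\in I}\frac{b_i^2}{s^2}\le4^h(\det Z_I)^2\prod_{i\in T\setminus C}\frac{b_i^2}{s^2}. \tag{2.6}$$

The sequence $(x_i)$ is exchangeable, so $\mathbb E_{\mathscr F}\log\gamma=\mathbb E_{\mathscr F}\log\|\mathbf a_{x_r}\|_2$. Take logarithms and expectations in (2.6), apply (1.5) and (2.5), and divide by $d$:

$$0\le\frac{3K}d+2\sqrt{\frac Kd}+\log\frac{40\,d(d+1)}{t^2}.$$

The last term is at most $\log(80/625)<-2$. If $K\le d/4$, the other two terms total at most $7/4$, a contradiction. Hence $K>d/4\ge t/100-1/4$, which proves (2.3).

For (2.4), take $M=W\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Its rows are the coordinates of the columns of $A$ along the leading $r$ left singular vectors. Thus $\|M_S\|_F\le\|R_{11}\|_F$ and $\sigma_{\min}(R_{11})\le\sigma_{\min}(M_S)+\sigma_{r+1}$. □

## 3. EXAMPLES

By Remark 1, we may assume throughout this section that $r=p\le q$.

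**Example 3.1 (random subspaces).** Let $W=G(G^{\mathrm T}G)^{-1/2}$, where $G\in\mathbb R^{n\times r}$ is standard Gaussian. For each fixed $S$ and $0<s<1$,

$$\Pr(\rho_S\ge s)=(1-s^2)^{rq/2}\,\mathbb Ee^{-s\chi_r\chi_q}\ge(1-s^2)^{rq/2}e^{-s\sqrt{rq}}, \tag{3.1}$$

where $\chi_r,\chi_q$ are independent chi variables. The law of $\rho_S$ is known in hypergeometric form [1]; we derive the form that we need.

The squared singular values of $W_S$ have density proportional to

$$\prod_i\lambda_i^{-1/2}(1-\lambda_i)^{(q-r-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|$$

on $(0,1)^r$ [10, §3.3]. In the integral over $(s^2,1)^r$, replace each $\lambda_i$ by $s^2+(1-s^2)\lambda_i$. This gives

$$\Pr(\rho_S\ge s)=(1-s^2)^{rq/2}\,\mathbb E\prod_i\big(1+s^2(\lambda_i^{-1}-1)\big)^{-1/2}.$$

The numbers $\lambda_i^{-1}-1$ are the squared singular values of $X=G_{S^c}G_S^{-1}$. The product is therefore the mean of $\exp(-s^2\|X\mathbf b\|_2^2/2)$ over an independent standard Gaussian vector $\mathbf b$.

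The reciprocal norm of a column of $G_S^{-1}$ is the distance from a row of $G_S$ to the span of the others, and has the law of $\chi_1$. By rotational invariance, $\|X\mathbf b\|_2$ has the law of $\chi_q\chi_r/\chi_1$ with independent factors. The identity $\mathbb E\exp(-a^2/(2\chi_1^2))=e^{-a}$, for $a\ge0$, gives the equality in (3.1). Jensen's inequality gives the lower bound. By Remark 1, (3.1) also holds when $r>q$.

Averaging over $S$ and using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, we obtain

$$\varphi(n,r,t)\ge e^{-t-t^2}\qquad(t^2\le rq/2). \tag{3.2}$$

In particular, the fraction can be close to 1 when $t$ is small. The scale $1/\sqrt{rq}$ in Theorem 2.1 is thus correct for all $n$ and $r$.

**Example 3.2 (repeated rows).** Let $r\le t\le\sqrt{rq}$ and $b=\lfloor rq/t^2\rfloor$, so that $b\ge rq/(2t^2)$ and $rb\le n$. Form $W$ from $b$ copies of $I_r/\sqrt b$, followed by zero rows. Then $b^r$ subsets have $\rho_S=b^{-1/2}\ge t/\sqrt{rq}$. Since $\binom nr\le(2eq/r)^r$,

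$$\varphi(n,r,t)\ge\Big(\frac{r^2}{4et^2}\Big)^r\ge\Big(\frac r{4t}\Big)^{2r}. \tag{3.3}$$

**Example 3.3 (direct sums).** Let $0<t\le r$ and $\Lambda=\log(2er/t)>1$. We show that

$$\varphi(n,r,t)\ge e^{-6t\sqrt\Lambda}. \tag{3.4}$$

If $t\ge r/2$, then (3.3) gives $\varphi(n,r,t)\ge\varphi(n,r,r)\ge16^{-r}\ge e^{-6t}$. If $t<r/2$ and $t\le\sqrt\Lambda$, then (3.2) suffices. In the remaining case, put $k=\lceil t/\sqrt\Lambda\rceil$, so that $k\le2t/\sqrt\Lambda\le r$.

Divide the indices into $k$ blocks whose sizes $n_i$ differ by at most 1. The vector of intersection sizes of $S$ with the blocks takes at most

$$\binom{r+k-1}{k-1}\le\binom{2r}k\le(2er/k)^k$$

values. Let $(r_i)$ be a most probable value, and put $q_i=n_i-r_i$.

The $r_i$ differ by at most 1. Indeed, if $r_i\ge r_j+2$, moving one unit from $r_i$ to $r_j$ would multiply the probability by

$$\frac{r_i}{r_j+1}\cdot\frac{n_j-r_j}{n_i-r_i+1}>1.$$

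By complementation, the $q_i$ also differ by at most 1. Hence $1\le r_i\le2r/k$ and $q_i\ge1$.

Let $W$ be block diagonal, with independent $n_i\times r_i$ blocks drawn as in Example 3.1. If $S$ has intersection sizes $(r_i)$, then $W_S$ has square diagonal blocks. Apply (3.1) to each of them with $s=t/\sqrt{rq}\le1/2$:

$$\Pr(\rho_S\ge s)\ge\exp\Big(-s^2\sum_ir_iq_i-s\sum_i\sqrt{r_iq_i}\Big)\ge\exp(-2t^2/k-t).$$

Finally, $\log(2er/k)\le\Lambda+\frac12\log\Lambda\le\frac32\Lambda$. It follows that

$$-\log\varphi(n,r,t)\le k\log\frac{2er}k+\frac{2t^2}k+t\le6t\sqrt\Lambda,$$

which is (3.4).

## 4. CONCLUDING REMARKS

(1) Theorem 2.1, Lemma 1.3, and the examples together prove the following.

**Theorem 4.1.** *Let $0<r<n$ and $p=\min(r,n-r)$. Then*

$$\exp\Big(-6t\sqrt{\log(2ep/t)}\Big)\le\varphi(n,r,t)\le2e^{-t/8}\qquad(0<t\le p),$$

$$\Big(\frac p{4t}\Big)^{2p}\le\varphi(n,r,t)\le\Big(\frac pt\Big)^{2p}\qquad\big(p\le t\le\sqrt{r(n-r)}\big).$$

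Integrating the upper bounds shows that the mean entry of $\boldsymbol\sigma(W)$ never exceeds $17/\sqrt{rq}$. Integrating (3.1) over $0<s\le1/(2\sqrt{rq})$ shows that the mean is at least $1/(3\sqrt{rq})$ for some $W$.

(2) Take $n=2r$. For every $W$, the subsets attaining the conjectured bound $\rho_S\ge n^{-1/2}$ of [4] form a fraction at most $2e^{-\sqrt n/16}$. Trying uniformly random permutations therefore takes at least $e^{\sqrt n/16}/2$ trials on average to find one, on every input. Direct sums attain a fraction $\exp(-O(\sqrt{n\log n}))$. For a random subspace, (3.1) shows that the expected fraction is at most $e^{-n/8}$, so random subspaces are far from extremal at this level.

(3) We have not closed the factor $\sqrt{\log(2ep/t)}$ between the two exponents. Taking $p=\lceil t\rceil$ shows that an upper bound depending on $t$ alone cannot decay faster than exponentially. Whether Example 3.3 gives the correct order for $\sqrt{\log p}\le t\ll p$ remains open.

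## APPENDIX. PROOF OF LEMMA 1.6

The argument combines the Welch bound [17] with the entropy chain rule. The use of the chain rule to control conditional pair correlations is familiar from correlation rounding [12].

For $1\le j\le r$, condition on $x_1,\dots,x_{r-j}$. There remain $n_j=q+j$ indices. Let $\pi_i$ be the conditional probability that the next index is $i$, and put

$$D_j=\mathbb E\sum_i\pi_i\log(n_j\pi_i)\ge0.$$

The chain rule gives $\sum_{j=1}^rD_j=K$.

For $j\ge2$, let $\pi_{ik}$ be the conditional law of the next two indices. By exchangeability, both its marginals are $(\pi_i)$, and it is also the conditional law of $(x_{r-j+1},x_r)$. Define

$$\omega_{ik}=\frac{n_j}{n_j-1}\pi_i\pi_k\quad(i\ne k),\qquad \kappa=\sum_{i\ne k}\pi_{ik}\log\frac{\pi_{ik}}{\omega_{ik}},\qquad\Delta_j=\mathbb E\kappa.$$

The expected relative entropy of $(\pi_{ik})$ with respect to a uniform ordered pair of distinct remaining indices is $D_j+D_{j-1}$. Subtracting $2D_j$ gives $\Delta_j=D_{j-1}-D_j$. Thus

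$$\sum_{j=2}^r(j-1)\Delta_j=K-rD_r\le K. \tag{A.1}$$

The total mass of $\omega$ is $1-\alpha$, where

$$\alpha=\frac{n_j}{n_j-1}\Big(\sum_i\pi_i^2-\frac1{n_j}\Big)\ge0.$$

Put $\beta=\sum_{i\ne k}(\sqrt{\pi_{ik}}-\sqrt{\omega_{ik}})^2$. Summing the inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ gives

$$\alpha+\beta\le\kappa. \tag{A.2}$$

In particular, $\Delta_j\ge0$.

Project the remaining rows onto the $j$-dimensional orthogonal complement of $\mathbf a_{x_1},\dots,\mathbf a_{x_{r-j}}$. The projections are nonzero by genericity. Normalize them to unit vectors $\mathbf u_i$, and let $c_{ik}=\langle\mathbf u_i,\mathbf u_k\rangle$.

The matrix $\sum_i\pi_i\mathbf u_i\mathbf u_i^{\mathrm T}$ has trace 1 and rank at most $j$. Its squared Frobenius norm $\sum_{i,k}\pi_i\pi_kc_{ik}^2$ is therefore at least $1/j$. Removing the diagonal terms gives

$$\sum_{i\ne k}\omega_{ik}c_{ik}^2\ge w_j-\alpha,\qquad w_j=\frac1j-\frac1{q+j}.$$

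Since $|c_{ik}|\le1$, the triangle inequality gives

$$\Big(\sum\pi_{ik}c_{ik}^2\Big)^{1/2}\ge\Big(\sum\omega_{ik}c_{ik}^2\Big)^{1/2}-\sqrt\beta.$$

It follows that $\sum\pi_{ik}c_{ik}^2\ge w_j-\alpha-2\sqrt{w_j\beta}$. Indeed, this follows by squaring when $w_j-\alpha\ge\beta$, and otherwise its right side is nonpositive. By (A.2) and Jensen's inequality,

$$\mathbb E\sum\pi_{ik}c_{ik}^2\ge w_j-\Delta_j-2\sqrt{\Delta_j/j}.$$

Adjoining $\mathbf a_{x_{r-j+1}}$ to the span multiplies the squared distance from $\mathbf a_{x_r}$ by $1-c_{x_{r-j+1},x_r}^2$. Since $\log(1-y)\le-y$, the left side of (1.5) is at most

$$\sum_{j=d+1}^r\Big(-w_j+\Delta_j+2\sqrt{\Delta_j/j}\Big).$$

As $q\ge r$, we have

$$\sum_{j=d+1}^rw_j\ge\log\frac{r+1}{d+1}-\log\frac{q+r}{q+d}\ge\log\frac r{2(d+1)}.$$

By (A.1) and the Cauchy–Schwarz inequality,

$$\sum_{j>d}\Delta_j\le\frac Kd,\qquad \sum_{j>d}\sqrt{\frac{\Delta_j}j}\le\sqrt K\Big(\sum_{j>d}\frac1{j(j-1)}\Big)^{1/2}\le\sqrt{\frac Kd}.$$

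These three estimates prove (1.5). □
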